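# A One-Inequality Convergence Proof for Momentum-Based Discrete Prompt Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradients allow discrete prompts to be tuned for a language model that can only be queried. The paper *Dual Variance Reduction with Momentum for Imbalanced Black-Box Discrete Prompt Learning* combines them with STORM momentum and states an $\tilde O(T^{-1/3})$ rate for the resulting method, mDP-DPG. We give a shorter proof, for the same parameter range and with half the stated bound. On the probability simplex, where the theorem is stated, one paragraph suffices, because the variance assumption forces the objective to be constant. On the truncated simplex, where the theorem has content, we obtain it by summing a single inequality. That case needs a mean-square smoothness condition which the original proof uses without stating it, and we show that the condition cannot be dropped. The same inequality also removes the logarithm from the rate.

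## 1 Introduction

Large language models are often available only through an interface that returns predictions. A prompt can still be optimized in this setting, by sampling its tokens from a distribution and improving that distribution with policy gradients (Diao et al., 2022). The source paper, cited below as [DVR], applies this approach to a pairwise AUC loss. It controls the sampling noise with the STORM estimator (Cutkosky & Orabona, 2019), and its Theorem 1 bounds the average norm of the gradient mapping along the iterates.

The proof in [DVR] has many stages. It expands the estimator to verify unbiasedness and bounds a Hessian. It then derives a descent inequality and an error recursion, estimates the increments of the inverse step size, and builds a Lyapunov function. A last stage converts the resulting bounds into a bound on the gradient mapping.

We keep only the descent inequality and the error recursion. The first bounds the gradient mapping up to one remainder, and the second bounds exactly that remainder. If the squared error is multiplied by the iteration count, its differences appear with decreasing weights, so they can be summed without any estimate of step-size increments.

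This paper makes three contributions.

1. We prove Theorem 1 of [DVR] as stated, with no added hypothesis, and show that its assumptions admit only constant objectives.
2. We give a short proof of the substantive version on the truncated simplex, with half the stated bound. Summing the same inequality differently gives $O(\epsilon^{-3})$ oracle complexity with no logarithm.
3. We show that the substantive version is false without the condition used implicitly in [DVR], and that importance weighting supplies this condition.

## 2 Related Works

**Recursive Momentum.** Cutkosky & Orabona (2019) introduce STORM, the error recursion that we reprove, and a Lyapunov function that weights the error by the inverse step size. Huang et al. (2020a) adapt that analysis to projected, averaged steps, and [DVR] follows their scheme. Tran-Dinh et al. (2020) and Xu & Xu (2020) treat proximal variants with decreasing steps. The latter also use an inverse-step-size weight and a separate passage to the true gradient mapping.

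**Short Analyses.** The closest short proofs are those of Liu et al. (2020) and Jiang et al. (2026, Theorem 1). Both use a constant step size tuned to the horizon. The former also uses a large initial batch and the latter is unconstrained, so neither covers the present theorem. Our descent inequality is an averaged-step form of Lemma 2.2 of Liu et al. (2020). Our treatment of decreasing steps weights the error by the iteration count, a device familiar from strongly convex stochastic gradient methods (Lacoste-Julien et al., 2012). The use of bounded function values to avoid the logarithm follows Levy et al. (2021).

**Policy Gradient Estimators.** The estimator in [DVR] uses a leave-one-out baseline (Kool et al., 2019), whose reading as a sample covariance is known (see Richter et al., 2020). It is also well known that score-function estimators can have unbounded variance near the boundary of the simplex. Papini et al. (2018) and Huang et al. (2020b) use importance weights to compare gradient estimates at consecutive policies.

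## 3 Methodology

Section 3.1 recalls the objective, and Section 3.2 recalls the algorithm of [DVR].

**Notations.** A prompt $\mathbf T=(t_1,\dots,t_n)$ consists of $n$ tokens from a finite vocabulary $\mathcal W$. Matrices in $\mathbb R^{|\mathcal W|\times n}$ carry the Frobenius inner product, and $\mathbf 1$ is the all-ones matrix. For $0\le\nu\le1/|\mathcal W|$, let $\mathcal C_\nu$ be the set of matrices whose columns sum to one and whose entries are at least $\nu$. The constraint set is $\mathcal C=\mathcal C_\nu$. The theorem of [DVR] is stated for $\nu=0$, and its Remark 2 proposes $\nu>0$ as a way to satisfy the variance assumption.

### 3.1 Problem Statement

Let $\ell_S(\mathbf T)$ be the pairwise loss of a prompt on a random batch $S$ of $B$ example pairs, and put $\ell(\mathbf T)=\mathbb E_S\ell_S(\mathbf T)$. The objective is the polynomial

$$\mathcal L(p)=\sum_{\mathbf T}\ell(\mathbf T)P_p(\mathbf T),\qquad P_p(\mathbf T)=\prod_{i=1}^n p_{t_i,i}.$$

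Its minimum on $\mathcal C$ is $\mathcal L^*$. Stationarity is measured by the gradient mapping

$$G_{\mathcal C}(p,\gamma)=\frac1\gamma\Big(p-\operatorname{proj}_{\mathcal C}\big(p-\gamma\nabla\mathcal L(p)\big)\Big).$$

### 3.2 The Estimator and the Momentum Update

Draw a batch $S$ and, independently, $I\ge2$ independent prompts $\mathbf T^{(r)}\sim P_p$. With $L_{avg}=\frac1I\sum_r\ell_S(\mathbf T^{(r)})$, the estimator is

$$g_p=L_{avg}\mathbf 1+\frac1{I-1}\sum_{r=1}^I\big(\ell_S(\mathbf T^{(r)})-L_{avg}\big)\nabla_p\log P_p(\mathbf T^{(r)}).\tag{1}$$

Entry $(j,i)$ of the score $\nabla_p\log P_p(\mathbf T)$ is $1/p_{j,i}$ if $t_i=j$, and zero otherwise.

After moving from $p$ to $q$, the algorithm computes $g_q$ together with a correction term $g'_{q,p}$ that estimates $\nabla\mathcal L(p)$. In [DVR] this term is written $g_{p_t,S_{t+1}}$, and the joint law of the two estimates is left unspecified.

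**Algorithm 1** mDP-DPG

Fix $p_1\in\mathcal C$ and set $m_1=g_{p_1}$. For $t=1,\dots,T$:

1. Set $\eta_t=k/(\xi+t)^{1/3}$ and $\theta_{t+1}=c\eta_t^2$.
2. Set $\tilde p_{t+1}=\operatorname{proj}_{\mathcal C}(p_t-\gamma m_t)$ and $p_{t+1}=p_t+\eta_t(\tilde p_{t+1}-p_t)$.
3. With fresh randomness, set $m_{t+1}=g_{p_{t+1}}+(1-\theta_{t+1})(m_t-g'_{p_{t+1},p_t})$.

## 4 Convergence Analysis

We begin with the properties of the estimator. Assumptions 1 and 2 are those of [DVR].

**Lemma 1** (Unbiasedness, proof in Appendix A.1). *If $p\in\mathcal C$ has positive entries, then $\mathbb Eg_p=\nabla\mathcal L(p)$.*

**Assumption 1** (Bounded loss). *For all $S$ and $\mathbf T$, $|\ell_S(\mathbf T)|\le C$.*

**Assumption 2** (Bounded variance). *For all $p\in\mathcal C$, $\mathbb E\|g_p-\nabla\mathcal L(p)\|^2\le\sigma^2:=\sigma_1^2/I+\sigma_2^2/B$.*

**Assumption 3** (Mean-square smoothness, used only when $\nu>0$). *For all $p,q\in\mathcal C$,*

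$$\mathbb Eg'_{q,p}=\nabla\mathcal L(p),\qquad\mathbb E\|g_q-g'_{q,p}\|^2\le L^2\|q-p\|^2.$$

**Remark 1.** The proof of Lemma 4 in [DVR] uses both parts of Assumption 3, with $L=\sqrt{n|\mathcal W|}\,C$. Its first inequality discards a cross term, and its third bounds the difference of the two estimates. Smoothness of $\mathcal L$ alone does not justify the latter step; see Section 5.

**Remark 2** (Proof in Appendix A.2). Let $\nu>0$ and let Assumption 1 hold. Define $g'_{q,p}$ by evaluating (1) at $p$ on the batch and prompts drawn for $g_q$, and multiplying by $\prod_rP_p(\mathbf T^{(r)})/P_q(\mathbf T^{(r)})$. Then Assumptions 2 and 3 hold with finite, possibly large, constants. This choice needs no further model queries.

### 4.1 Convergence Results

Write $G_t=G_{\mathcal C}(p_t,\gamma)$.

**Theorem 1** (Convergence rate, proof in Appendix A.4). *Let Assumptions 1 and 2 hold, and suppose that either*

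*(a) $\nu=0$ and $L=\sqrt{n|\mathcal W|}\,C$, or*

*(b) $\nu>0$ and Assumption 3 holds with a constant $L>0$.*

*Let $k>0$, $0<\gamma\le\frac1{2\sqrt2L}$, $c\ge\frac2{3k^3}+\frac54$ and $\xi\ge\max\{2,c^3k^3\}$. Then, for every $T\ge1$,*

$$\frac1T\sum_{t=1}^T\mathbb E\|G_t\|\le\frac{\sqrt{2M}}{T^{1/2}}\,\xi^{1/6}+\frac{\sqrt{2M}}{T^{1/3}},\tag{2}$$

*where*

$$M=\frac{\mathcal L(p_1)-\mathcal L^*}{\gamma k}+\frac{\xi^{1/3}\sigma^2}{k}+2c^2\sigma^2k^3\log(\xi+T).$$

**Remark 3.** Theorem 1 of [DVR] is case (a), with the same $M$ and twice the right-hand side. Its further conditions $\xi\ge k^3$ and $\gamma\le\xi^{1/3}/(2Lk)$ follow from those above. Case (a) holds for a degenerate reason: Assumption 2 on $\mathcal C_0$ makes $\mathcal L$ constant there. The proof of case (b) does not rely on any degeneracy. It applies to any compact convex set and any unbiased estimator satisfying Assumptions 2 and 3.

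Case (b) follows from one inequality for the nonnegative sequences

$$F_t=\mathbb E\mathcal L(p_t)-\mathcal L^*,\qquad U_t=(\xi+t-1)\,\mathbb E\|m_t-\nabla\mathcal L(p_t)\|^2.$$

**Lemma 2** (One-step inequality, proof in Appendix A.3). *In case (b) of Theorem 1, for every $t\ge1$,*

$$\mathbb E\|G_t\|^2\le\frac{2}{\gamma\eta_t}(F_t-F_{t+1})+\frac{2\eta_t}{ck^3}(U_t-U_{t+1})+4c\sigma^2\eta_t^2.\tag{3}$$

Summing (3) with weights $\eta_t$ gives (2). Summing it without weights gives a second bound.

**Corollary 1** (Rate without a logarithm, proof in Appendix A.5). *Under the hypotheses of Theorem 1,*

$$\frac1T\sum_{t=1}^T\mathbb E\|G_t\|^2\le\Big(\frac{4C}{\gamma k}+12ck^2\sigma^2\Big)\frac{(\xi+T)^{1/3}}T+\frac{2\xi^{2/3}\sigma^2}{ck^2T}.$$

**Remark 4.** Since $M$ grows with $\log T$, bound (2) yields the $O(\epsilon^{-3})$ complexity announced in [DVR] only up to a logarithmic factor. For fixed $I$ and $B$, Corollary 1 and Jensen's inequality yield it exactly.

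## 5 Counterexamples

The next result shows that case (b) cannot be proved from Assumptions 1 and 2 alone, even with the larger bound of [DVR].

**Proposition 1** (Proof in Appendix B). *There are instances with $\nu>0$ that satisfy Assumptions 1 and 2 and the parameter conditions of Theorem 1 with $L=\sqrt{n|\mathcal W|}\,C$, and that behave as follows.*

*(i) In one instance, at $T=1$, the left-hand side of (2) exceeds twice the right-hand side, whatever the correction term.*

*(ii) In another, $\mathcal L$ is linear, the correction term is an independent copy of $g_{p_t}$, and the left-hand side of (2) does not tend to zero.*

Part (i) reflects a miscount in Lemma 2 of [DVR], which bounds the Frobenius norm of the Hessian as if it had $n|\mathcal W|$ entries rather than $(n|\mathcal W|)^2$. Part (ii) shows that a correct smoothness constant for $\mathcal L$ would still not suffice.

## 6 Conclusion

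The convergence bound for mDP-DPG follows from inequality (3), which combines one projection estimate with one bias–variance decomposition. No Hessian bound, Lyapunov function, estimate of step-size increments or final conversion is needed. For a nonconstant objective, the guarantee requires a truncated simplex and a suitable correction term. Importance weighting provides such a term, although we have not optimized its constant $L$.

## References

[DVR] *Dual Variance Reduction with Momentum for Imbalanced Black-Box Discrete Prompt Learning.* Anonymous manuscript.

A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.

S. Diao, Z. Huang, R. Xu, X. Li, Y. Lin, X. Zhou, and T. Zhang. Black-box prompt learning for pre-trained language models. arXiv:2201.08531, 2022.

F. Huang, S. Gao, J. Pei, and H. Huang. Accelerated zeroth-order and first-order momentum methods from mini to minimax optimization. arXiv:2008.08170, 2020a.

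F. Huang, S. Gao, J. Pei, and H. Huang. Momentum-based policy gradient methods. arXiv:2007.06680, 2020b.

W. Jiang, Y. Wang, W. Yang, R. Yan, L. Zhang, and Z. Li. Convergence analysis of STORM under different geometries. arXiv:2610.01599, 2026.

W. Kool, H. van Hoof, and M. Welling. Buy 4 REINFORCE samples, get a baseline for free! ICLR Workshop, 2019.

S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

K. Y. Levy, A. Kavis, and V. Cevher. STORM+: Fully adaptive SGD with momentum for nonconvex optimization. arXiv:2111.01040, 2021.

D. Liu, L. M. Nguyen, and Q. Tran-Dinh. An optimal hybrid variance-reduced algorithm for stochastic composite nonconvex optimization. arXiv:2008.09055, 2020.

M. Papini, D. Binaghi, G. Canonaco, M. Pirotta, and M. Restelli. Stochastic variance-reduced policy gradient. ICML, 2018.

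L. Richter, A. Boustati, N. Nüsken, F. J. R. Ruiz, and Ö. D. Akyildiz. VarGrad: A low-variance gradient estimator for variational inference. NeurIPS, 2020.

Q. Tran-Dinh, D. Liu, and L. M. Nguyen. Hybrid variance-reduced SGD algorithms for minimax problems with nonconvex-linear function. NeurIPS, 2020.

Y. Xu and Y. Xu. Momentum-based variance-reduced proximal stochastic gradient method for composite nonconvex stochastic optimization. arXiv:2006.00425, 2020.

# Appendix

## A Proofs for Section 4

### A.1 Proof of Lemma 1

Condition on $S$. The second term of (1) is the unbiased sample covariance of the loss and the score, and the score has mean $\mathbf 1$. The conditional mean of $g_p$ is therefore

$$\mathbb E[\ell_S]\mathbf 1+\Big(\mathbb E[\ell_S\nabla\log P_p]-\mathbb E[\ell_S]\mathbf 1\Big)=\sum_{\mathbf T}\ell_S(\mathbf T)\nabla P_p(\mathbf T).$$

Averaging over $S$ gives $\nabla\mathcal L(p)$. ∎

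### A.2 Proof of Remark 2

On $\mathcal C_\nu$ the estimator (1) is uniformly bounded, which gives Assumption 2. A change of measure and Lemma 1 give $\mathbb Eg'_{q,p}=\nabla\mathcal L(p)$.

For each of the finitely many tuples of prompts, $g'_{q,p}$ is a rational function of $p$, $q$ and the $I$ loss values. It has no pole on the compact set $\mathcal C_\nu^2\times[-C,C]^I$, so its derivative in $p$ has a uniform bound $L$ there. Since $g'_{q,q}=g_q$ and $\mathcal C_\nu$ is convex, $\|g_q-g'_{q,p}\|\le L\|q-p\|$ for every sample. ∎

### A.3 Proof of Lemma 2

Fix $t$, and write $s=\xi+t$, $\eta=\eta_t$, $\theta=\theta_{t+1}$ and $G=G_t$. Put

$$\nabla=\nabla\mathcal L(p_t),\qquad e=m_t-\nabla,\qquad d=(p_t-\tilde p_{t+1})/\gamma,$$

so that $p_{t+1}=p_t-\gamma\eta d$.

**Parameters.** We have $s\ge3$, $c\ge1$ and $\eta\le1/c$. By the AM–GM inequality, $ck^2\ge\frac1{3k}+\frac1{3k}+\frac{5k^2}4\ge(15/4)^{1/3}$. Hence

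$$\eta\le1,\qquad\theta\le1,\qquad\theta s=ck^2s^{1/3}\ge2,\qquad ck=\sqrt{c\cdot ck^2}\ge1.\tag{4}$$

In particular, all iterates lie in $\mathcal C$.

**Descent.** The vectors $G$ and $d$ are the projections of $\nabla$ and $m_t$ onto the convex set $(p_t-\mathcal C)/\gamma$, which contains $0$. Their optimality conditions, tested at $0$ and at $G$ respectively, give $\langle\nabla,G\rangle\ge\|G\|^2$ and $\langle m_t,d-G\rangle\ge\langle d,d-G\rangle$. Thus

$$\begin{aligned}2\langle\nabla,d\rangle&=2\langle\nabla,G\rangle+2\langle m_t,d-G\rangle-2\langle e,d-G\rangle\\&\ge2\|G\|^2+2\langle d,d-G\rangle-\|d-G\|^2-\|e\|^2=\|G\|^2+\|d\|^2-\|e\|^2.\end{aligned}$$

Lemma 1, Assumption 3 and Jensen's inequality show that $\nabla\mathcal L$ is $L$-Lipschitz on $\mathcal C$. As $L\gamma\eta\le\frac12$, it follows that $\mathcal L(p_{t+1})\le\mathcal L(p_t)-\gamma\eta\langle\nabla,d\rangle+\frac{\gamma\eta}4\|d\|^2$. Therefore

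$$\mathbb E\|G\|^2\le\frac2{\gamma\eta}(F_t-F_{t+1})+R,\qquad R:=\mathbb E\|e\|^2-\tfrac12\mathbb E\|d\|^2.\tag{5}$$

**Remainder.** Let $g,g'$ be the two estimates in step 3 of Algorithm 1, so that

$$m_{t+1}=(1-\theta)m_t+(1-\theta)(g-g')+\theta g.$$

Condition on all earlier samples, which determine $m_t$, $p_t$ and $p_{t+1}$. Then $m_{t+1}$ has mean $\nabla\mathcal L(p_{t+1})+(1-\theta)e$. By Assumptions 2 and 3, its variance is at most

$$2L^2\gamma^2\eta^2\|d\|^2+2\theta^2\sigma^2\le\tfrac\theta4\|d\|^2+2\theta^2\sigma^2.$$

By (4), $(1-\theta)^2\le1-\theta\le\frac{s-1}s-\frac\theta2$. Adding squared bias to variance and taking expectations gives

$$\frac{U_{t+1}}s\le\frac{U_t}s-\frac\theta2R+2\theta^2\sigma^2.$$

All terms are finite by induction, since $d$ is bounded. Solve for $R$, use $\theta s=ck^3/\eta$, and substitute into (5). This is (3). ∎

### A.4 Proof of Theorem 1

**Case (a).** Let $\mathbf T$ and $\mathbf T'$ differ only at position $i$. For $0<\varepsilon<1$, choose $p\in\mathcal C_0$ that produces $\mathbf T'$ with probability $\varepsilon$ and $\mathbf T$ otherwise. With probability $\varepsilon(1-\varepsilon)^{I-1}$, independently of $S$, the first sampled prompt is $\mathbf T'$ and all the others are $\mathbf T$. On this event, entry $(t'_i,i)$ of $g_p$ equals

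$$L_{avg}+\frac{\ell_S(\mathbf T')-\ell_S(\mathbf T)}{I\varepsilon}.$$

The same entry of $\nabla\mathcal L(p)$ is $\ell(\mathbf T')$. Assumptions 1 and 2, with Jensen's inequality in $S$, give

$$\sigma\ge\sqrt{\varepsilon(1-\varepsilon)^{I-1}}\left(\frac{|\ell(\mathbf T')-\ell(\mathbf T)|}{I\varepsilon}-2C\right).$$

Letting $\varepsilon\to0$ forces $\ell(\mathbf T')=\ell(\mathbf T)$. Any two prompts are connected by single-token changes, so $\mathcal L$ is constant on $\mathcal C_0$. Hence $\nabla\mathcal L(p)$ is orthogonal to $\mathcal C_0-p$, and $G_{\mathcal C}(p,\gamma)=0$, for every $p\in\mathcal C_0$. The iterates stay in $\mathcal C_0$ because $\eta_t\le1$, so (2) holds.

**Case (b).** Since $\eta_t$ decreases, $U_t\ge0$ and $U_1\le\xi\sigma^2$,

$$\sum_{t=1}^T\eta_t^2(U_t-U_{t+1})\le\eta_1^2U_1\le k^2\xi^{1/3}\sigma^2.$$

Also $\sum_{t\le T}\eta_t^3\le k^3\log(\xi+T)$. Multiplying (3) by $\eta_t$ and summing therefore gives

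$$\eta_T\sum_{t=1}^T\mathbb E\|G_t\|^2\le\frac{2F_1}\gamma+\frac{2\xi^{1/3}\sigma^2}{ck}+4ck^3\sigma^2\log(\xi+T)\le2kM,$$

where the last step uses $ck\ge1$ from (4). By Jensen's inequality,

$$\frac1T\sum_{t=1}^T\mathbb E\|G_t\|\le\sqrt{\frac{2M}T}\,(\xi+T)^{1/6}\le\sqrt{\frac{2M}T}\,\big(\xi^{1/6}+T^{1/6}\big).\qquad∎$$

### A.5 Proof of Corollary 1

In case (a) the left-hand side is zero. In case (b), sum (3) and use

$$\sum_{t=1}^T\frac{F_t-F_{t+1}}{\eta_t}\le\frac{2C}{\eta_T},\qquad\sum_{t=1}^T\eta_t(U_t-U_{t+1})\le k\xi^{2/3}\sigma^2,\qquad\sum_{t=1}^T\eta_t^2\le3k^2(\xi+T)^{1/3}.$$

The first bound is summation by parts with $0\le F_t\le2C$. The second sum is at most $\eta_1U_1$, and the third is bounded by an integral. ∎

## B Proofs for Section 5

Both instances of Proposition 1 use $|\mathcal W|=2$ and a single pair of examples. Let $\ell(\mathbf T)=1$ if every token is the first word, and $\ell(\mathbf T)=0$ otherwise. This is the pairwise square loss $(1-h^++h^-)^2$ for the model outputs $h^+=1-\ell(\mathbf T)$ and $h^-=0$. Thus $C=1$, $L=\sqrt{2n}$ and $\mathcal L(p)=\prod_ip_{1,i}$.

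Take the admissible parameters $k=1$, $c=2$, $\xi=8$ and $\gamma=1/(4\sqrt n)$. On $\mathcal C_\nu$, (1) is a sample mean plus a sample covariance of uniformly bounded i.i.d. observations. Assumption 2 therefore holds with $\sigma_2=0$ and with $\sigma_1$ depending only on $n$ and $\nu$. The projection of a column $(x,1-x)-\gamma(a,b)$ has first coordinate $x-\gamma(a-b)/2$, clipped to $[\nu,1-\nu]$.

**Part (i).** Let $n\ge2$ and $\nu=1/(2n)$. Take $I$ so large that $\sigma^2\le1$, and let every column of the initial point be $(1-\nu,\nu)$. Every column of the gradient is then $(a,0)$, with $a=(1-\nu)^{n-1}\in[\frac12,1]$. No clipping occurs, so

$$\|G_1\|=a\sqrt{n/2}\ge\sqrt{n/8}.$$

At $T=1$ we have $M\le4\sqrt n+2+8\log9$, so the right-hand side of (2) is $O(n^{1/4})$. Any sufficiently large $n$ proves the claim.

**Part (ii).** Let $n=1$, $I=2$ and $\nu=\frac14$. At $p=(x,1-x)$, put $\rho=2x(1-x)\in[\frac38,\frac12]$. The first entry of $g_p$ minus the second equals $1/\rho$ with probability $\rho$, and zero otherwise. This variable has mean $1$, has variance at least $1$, and lies within $2$ of its mean.

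Let $1+u_t$ be the first entry of $m_t$ minus the second. Unrolling the update gives

$$u_t=\sum_{r\le t}a_{r,t}z_r,\qquad a_{r,t}=\prod_{r<j\le t}(1-\theta_j),$$

where the $z_r$ are martingale differences with $|z_r|\le4$. Their conditional variances are at least $1$, because the two estimates in each step are conditionally independent. Put $V_t=\sum_ra_{r,t}^2$. Then $V_t\le\mathbb Eu_t^2\le16V_t$, and $V_t\to\infty$ because $\theta_t\to0$.

The Azuma–Hoeffding inequality gives $\Pr(|u_t|\ge\lambda)\le2e^{-\lambda^2/(32V_t)}$, so $\mathbb Eu_t^4=O(V_t^2)$. By Hölder's inequality,

$$\mathbb E|u_t|\ge\frac{(\mathbb Eu_t^2)^{3/2}}{(\mathbb Eu_t^4)^{1/2}}\ge\kappa\sqrt{V_t}$$

for a constant $\kappa>0$. Since $\mathbb Eu_t=0$, the Cauchy–Schwarz inequality yields

$$\tfrac\kappa2\sqrt{V_t}\le\mathbb E\max\{-u_t,0\}\le5+4\sqrt{V_t\Pr(u_t\le-5)}.$$

Hence $\liminf_t\Pr(u_t\le-5)>0$.

Write $p_t=(x_t,1-x_t)$ and $y_t=\mathbb Ex_t-\frac14$. When $u_t\le-5$, the first coordinate of $\tilde p_{t+1}$ is $\frac34$. Therefore

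$$y_{t+1}\ge(1-\eta_t)y_t+\tfrac12\eta_t\Pr(u_t\le-5).$$

As $\sum_t\eta_t=\infty$, we obtain $\liminf_ty_t>0$. Finally,

$$\|G_t\|=\sqrt2\,\min\{\tfrac12,\,4(x_t-\tfrac14)\}\ge x_t-\tfrac14,$$

so the averages of $\mathbb E\|G_t\|$ do not tend to zero. ∎
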